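\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\X}{\hat{X}}

\title{Quickest Detection of Multi-State Intermittent Signals:\\
Optimality of Posterior Thresholds and the Optimal Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the quickest detection of an anomaly that comes and goes according to a hidden Markov chain. For two states, James, Ford and Molloy proved that some threshold on the posterior probability of the anomaly is optimal. We allow any finite number of states, supply a threshold, and determine the optimal delay. Under a richness condition on the measurements, we show that thresholding is exactly optimal only when the model collapses to two states. In general, a threshold obtained from one scalar equation is optimal within a constant factor. For light-tailed measurements and any primitive transition matrix, thresholding attains the least delay $D^*(\alpha)$ at false alarm probability $\alpha$ up to a relative error $O(D^*(\alpha)^{-\gamma})$ with $\gamma>0$, and we give a formula for $D^*(\alpha)$ of the same accuracy. In Gaussian noise $\log D^*(\alpha)\sim\log^2(1/\alpha)/(2\Delta^2)$, where $\Delta$ is a distance between signal paths. We close by applying these results to the pixel model of vision based aircraft detection.
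\end{abstract}

\begin{IEEEkeywords}
Bayesian Quickest Change Detection, Intermittent Signals, Hidden Markov Models, Optimal Stopping
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} anomalies do not persist: a fault clears, an intruder pauses, or a distant aircraft drifts out of view. An alert is then correct only if it is raised while the anomaly is present. Such an anomaly usually also has an internal state, such as the position of the aircraft in an image. We ask how well it can be detected, and whether it is enough to monitor the single probability that it is present.

For a permanent change with a geometric prior and independent measurements, Shiryaev showed that thresholding this probability is optimal \cite{Shiryaev}. For dependent data, including hidden Markov models (HMMs), the same rule is asymptotically optimal under general conditions, and its delay has order $\log(1/\alpha)$ as the false alarm probability $\alpha$ vanishes \cite{TV,FT}. Exact solutions for HMMs are described by stopping regions for the whole posterior vector \cite{DG,Krishnamurthy}. Exact optimality of the scalar threshold for permanent changes in HMMs is asserted in \cite{FJM}; Remark \ref{rem:FJM} shows that this needs further hypotheses.

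Changes that end have been studied in several forms, including a single transient \cite{PKV,SST} and repeated transients under a minimax criterion \cite{HT}. Our starting point is the Bayesian intermittent signal detection (ISD) problem of James, Ford and Molloy \cite{JFM}. Their Theorem 1 states that a posterior threshold is optimal when there is one normal state and one anomalous state. It evaluates neither the threshold nor the delay, and their aircraft application has one state for every pixel. For that larger model, the later paper \cite{JFM2} establishes convex stopping regions and bounds the false alarm probability of a greedy rule. We know of no earlier bound on the loss from thresholding a multi-state intermittent signal, and of no earlier evaluation of the optimal ISD delay, even for two states.

We strengthen the theorem of \cite{JFM} in three ways:
\begin{enumerate}[i)]
\item We give a condition for exact optimality of a threshold with any number of states, and prove that it is necessary for rich measurements (Theorem \ref{thm:exact}).
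\item For arbitrary positive densities, we give a threshold that needs no dynamic programming and bound its excess cost. It is always optimal within a constant factor. If the anomaly can vanish at any step, the factor tends to one as the false alarm level tends to zero (Theorem \ref{thm:level}).
\item As our main result, for light-tailed measurements and any primitive transition matrix, we determine the optimal delay under a false alarm constraint, and show that thresholding attains it up to a polynomially small relative error (Theorem \ref{thm:main}).
\end{enumerate}

Section \ref{sec:form} sets out the problem. Section \ref{sec:ost} rewrites the cost and proves the first two theorems, and Section \ref{sec:perf} proves the third. Section \ref{sec:ex} treats Gaussian measurements and gives a model in which thresholding loses a fixed factor. Section \ref{sec:app} turns to aircraft detection.

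\section{Problem Formulation}\label{sec:form}
Let $X_k\in\{e_1,\dots,e_n\}$, $k\ge0$, be a Markov chain on the indicator vectors of $\mathbb{R}^n$, with initial distribution $\X_0$ and transition probabilities $A^{i,j}=\Prob(X_{k+1}=e_i\mid X_k=e_j)$. The states are divided into two non-empty classes, normal ($\cN$) and anomalous ($\cA$). Given the chain, the measurements $y_k$, $k\ge1$, are independent, and $y_k$ has density $f^i$ with respect to a fixed $\sigma$-finite measure when $X_k=e_i$. With $B(y)=\mathrm{diag}(f^1(y),\dots,f^n(y))$, the posterior $\X_k=\E[X_k\mid y_1,\dots,y_k]$ obeys the HMM filter
\begin{equation}\label{eq:filter}
\X_k=\frac{B(y_k)A\X_{k-1}}{\langle\underline1,B(y_k)A\X_{k-1}\rangle}.
\end{equation}
It is a Markov chain on the probability simplex, whose transition operator we denote by $P$. We write $\Prob_\pi$ when the initial distribution is $\pi$. Put $q(\pi)=\sum_{i\in\cN}\pi^i$ and $q_k=q(\X_k)$.

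We make three standing assumptions. First, $A$ is primitive: for some $m$, all entries of $A^m$ are at least $\beta>0$. Second, the densities are strictly positive. Third, $q(A^k\X_0)>0$ for every $k\ge0$, so that no deterministic alert time is free of false alarms. We let $\mu$ be the stationary probability of $\cA$. The letter $C$ denotes constants that depend only on the model and may change between occurrences.

A \emph{rule} is an almost surely finite stopping time $\tau\ge0$ of the measurements, with independent randomisation allowed. Its delay is the expected time spent in $\cA$ before the alert, and its probability of false alarm is the probability that $X_\tau$ is normal. By conditioning, these are
\[
D(\tau)=\E\sum_{k=0}^{\tau-1}(1-q_k),\qquad \PFA(\tau)=\E\,q_\tau .
\]
We consider the ISD cost of \cite{JFM}, with delay penalty $c>0$, and also the constrained problem:
\[
J(\tau)=cD(\tau)+\PFA(\tau),\qquad J^*=\inf_\tau J(\tau),\qquad D^*(\alpha)=\inf\{D(\tau):\PFA(\tau)\le\alpha\}.
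\]
A \emph{threshold rule with level $h$} stops when $q_k<h$, continues when $q_k>h$, and may do either when $q_k=h$. The basic example is
\[
\tau_h=\inf\{k\ge0:q_k\le h\},
\]
which for $n=2$ is the rule of \cite{JFM} with threshold $h_s=1-h$.

Finally, let $s(y)=\max_{i,j}\log(f^i(y)/f^j(y))$. Iterating \eqref{eq:filter} gives the entrywise bound
\begin{equation}\label{eq:lower}
\X_{k+j}\ge e^{-s(y_{k+1})-\dots-s(y_{k+j})}A^j\X_k .
\end{equation}
In particular every $q_k$ is positive, and $\X_m$ has positive entries for any initial distribution.

\section{Intermittent Signal Detection: Optimal and Nearly Optimal Stopping Times}\label{sec:ost}
We begin this section with an identity that expresses the cost of any rule through its departures from a threshold rule. We next decide when thresholding is exactly optimal, and then use the identity to choose a level.

\subsection{Equivalent Representation of the Cost Criterion}
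For probability vectors with positive entries, let $d(\pi,\pi')=\max_{i,j}\log\big(\pi^i\pi'^j/(\pi^j\pi'^i)\big)$ be Hilbert's projective distance, so that $e^{-d}\pi\le\pi'\le e^d\pi$. Put $\varrho=\min\{1,d\}$, and put $\varrho=1$ for distinct vectors of which one has a zero entry. Then $|\pi-\pi'|_1\le2\varrho(\pi,\pi')$. Let $\|\phi\|$ be the Lipschitz constant of a measurable function $\phi$ with respect to $\varrho$. We need the following form of the known geometric ergodicity of the filter \cite{AZ,LM}.

\begin{lemma}\label{lem:mix}
The filter has an invariant law $\nu$, and there is $\lambda\in(0,1)$ such that $|P^k\phi(\pi)-\nu(\phi)|\le C\|\phi\|\lambda^k$ for all $k$, $\pi$ and $\phi$.
\end{lemma}
\begin{proof}
The argument is given in the appendix.
\end{proof}

If $\|\phi\|<\infty$, then $U=\sum_{k\ge0}(P^k\phi-\nu(\phi))$ is bounded and solves the Poisson equation $U-PU=\phi-\nu(\phi)$. Optional stopping gives
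\begin{equation}\label{eq:poisson}
\E\sum_{k=0}^{\tau-1}\phi(\X_k)=\nu(\phi)\E\tau+U(\X_0)-\E U(\X_\tau)\qquad\text{if }\E\tau<\infty .
\end{equation}
Taking $\phi=1-q$, for which $\nu(\phi)=\mu$, we obtain
\begin{equation}\label{eq:wald}
|D(\tau)-\mu\E\tau|\le C .
\end{equation}
By truncation, $D(\tau)$ is finite exactly when $\E\tau$ is finite, so only rules with finite mean matter.

Let $Q$ have the law of $q$ under $\nu$. It is positive almost surely, by \eqref{eq:lower}. Define
\[
F(h)=\Prob(Q\le h),\qquad G(h)=\mu^{-1}\E(h-Q)^+ .
\]
The function $G$ is continuous, convex and non-decreasing, with $G(0)=0$ and $G(1)=1$. Hence each $c\in(0,1)$ determines a unique level $h\in(0,1)$ through
\begin{equation}\label{eq:level}
G(h)=c .
\end{equation}
For this level, set $g=(h-q)^+$ and
\[
v=\sum_{k\ge0}P^k\big(Pg-c(1-q)\big),\qquad \omega=\sup v-\inf v,\qquad \varepsilon(h)=\sup_\pi\Prob_\pi(q_1\le h).
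\]
Equation \eqref{eq:level} is the classical reservation price equation for independent offers \cite{MM,CR}, applied to the stationary filter. The use of the Poisson equation in undiscounted stopping is also established; see \cite{PS}. We combine the two.

\begin{lemma}\label{lem:identity}
Let $c\in(0,1)$ and $G(h)=c$. For any initial distribution and any rule with finite mean,
\begin{equation}\label{eq:identity}
J(\tau)=\min\{h,q_0\}+R(\tau)+\E v(\X_\tau)-v(\X_0),
\end{equation}
where
\[
R(\tau)=\E\Big[\sum_{k=0}^{\tau-1}(h-q_k)^++(q_\tau-h)^+\Big]\ge0 .
\]
Every threshold rule with level $h$ has $\E\tau\le C/c$ and $R(\tau)=0$. Moreover $\omega\le Ch\varepsilon(h)$, and for all $\pi$ and $T\ge1$,
\begin{equation}\label{eq:vbounds}
-cT-Ch\lambda^T\le v(\pi)\le h\sum_{j=1}^T\Prob_\pi(q_j\le h)+Ch\lambda^T .
\end{equation}
\end{lemma}

\begin{proof}
Clearly $0\le Pg\le h\varepsilon(h)$, so $c=\nu(Pg)/\mu\le h\varepsilon(h)/\mu$. We claim that $\|Pg\|\le3h\varepsilon(h)$. Only pairs with $d=d(\pi,\pi')<1$ need attention. Let $E$ be the set of values of $y_1$ for which the filter started at $\pi$ has $q_1<h$. Then $Pg(\pi)=S_+-S_-$, where
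\[
S_+=h\,\Prob_\pi(y_1\in E,\ X_1\text{ anomalous}),\qquad S_-=(1-h)\,\Prob_\pi(y_1\in E,\ X_1\text{ normal}),
\]
and $S_-\le S_+\le h\varepsilon(h)$. Integrating $h-q_1$ over the same set $E$ under $\Prob_{\pi'}$ gives $Pg(\pi')\ge e^{-d}S_+-e^dS_-$. Thus
\[
Pg(\pi)-Pg(\pi')\le(e^d-e^{-d})h\varepsilon(h)\le3dh\varepsilon(h),
\]
and the claim follows by symmetry.

The function $\phi=Pg-c(1-q)$ therefore has $\nu(\phi)=0$ and $\|\phi\|\le Ch\varepsilon(h)$. Lemma \ref{lem:mix} gives $\omega\le Ch\varepsilon(h)$, and bounds the sum of the terms of $v$ with $k\ge T$ by $Ch\lambda^T$ in modulus. The $k$th term lies between $-c$ and $h\Prob_\pi(q_{k+1}\le h)$, which proves \eqref{eq:vbounds}.

Applying \eqref{eq:poisson} to $\phi$, we find
\begin{equation}\label{eq:cD}
cD(\tau)=\E\sum_{k=1}^{\tau}g(\X_k)+\E v(\X_\tau)-v(\X_0).
\end{equation}
Add $\E q_\tau$, and use $g+q=h+(q-h)^+$ and $h-g=\min\{h,q\}$. This gives \eqref{eq:identity}.

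For a threshold rule truncated at any fixed time, the sum in \eqref{eq:cD} has at most one non-zero term. Letting the truncation time grow gives $cD(\tau)\le h+\omega\le C$, and then $\E\tau\le C/c$ by \eqref{eq:wald}. Both parts of $R(\tau)$ vanish for such a rule.
\end{proof}

\subsection{Exactly Optimal Threshold Rules}
Let $V(\pi)$ be the optimal cost from the initial distribution $\pi$, and let $W(\pi)$ be the optimal cost among rules $\tau\ge1$. Extend $V$ and $q$ to non-negative vectors by positive homogeneity. As an infimum of linear functions, one for each bounded rule, $V$ is concave and upper semicontinuous. It is therefore continuous on vectors with positive entries. Standard optimal stopping theory \cite{ShiryaevBook,Krishnamurthy} gives
\begin{equation}\label{eq:bellman}
V=\min\{q,W\},\qquad W(\pi)=c(1-q(\pi))+\int V(B(y)A\pi)\,dy,
\end{equation}
and shows that $\tau^*=\inf\{k\ge0:q_k\le W(\X_k)\}$ is optimal. This time has delay at most $1/c$, so it is finite by \eqref{eq:wald}.

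\begin{definition}
The model is \emph{lumpable} if $\sum_{i\in\cN}f^i(y)A^{i,j}$ and $\sum_{i\in\cA}f^i(y)A^{i,j}$ depend on $j$ only through its class. The measurements are \emph{rich} if the vector $(f^1(y),\dots,f^n(y))/\sum_if^i(y)$ falls in each non-empty open subset of the simplex with positive probability.
\end{definition}

\begin{theorem}\label{thm:exact}
\begin{enumerate}[i)]
\item If the model is lumpable, then for every $c>0$ some $\tau_h$ is optimal.
\item Let the measurements be rich and let $A\X_0$ have positive entries. If $\tau_h$ is optimal for even one pair $c>0$ and $h<q_0$, then any two columns of $A$ from the same class are equal. In particular, the model is lumpable.
\end{enumerate}
\end{theorem}

\begin{proof}
i) The law of $q_1$ under $\Prob_\pi$ depends only on $q(\pi)$, so value iteration shows that $V$ is a function of $q$ alone. We can now argue as in \cite{JFM}. The function $q-V$ is convex, lower semicontinuous, non-negative, and zero at $q=0$. Its zero set is thus an interval $[0,h]$, and $\tau^*=\tau_h$.

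ii) Since $\tau_h\ge1$ is optimal, almost surely $V(\X_1)=q_1$ on $\{q_1\le h\}$ and $V(\X_1)=W(\X_1)$ on $\{q_1>h\}$. By hypothesis, $\X_1$ charges every open subset of the simplex. Since $W\ge c(1-q)>q\ge V$ for small $q$, we must have $h>0$. Also $h<q_0\le1$. By continuity, at interior points of the simplex we have $V=q$ where $q\le h$, and $V=W$ where $q\ge h$. Hence $W=h$ on the set $H$ of interior points with $q=h$.

Take $\pi,\pi'\in H$, with midpoint $\bar\pi$. The integrand in \eqref{eq:bellman} is concave in $\pi$, and its integral is constant on $H$. Therefore
\[
V(BA\pi)+V(BA\pi')=2V(BA\bar\pi)
\]
for $B=B(y)$ and almost every $y$. By richness, homogeneity and continuity, this holds for every diagonal $B$ with positive diagonal. Let $M$ and $M'$ be the diagonal matrices with $MA\bar\pi=A\pi$ and $M'A\bar\pi=A\pi'$. Their diagonals are positive and $M+M'=2\,\mathrm{Id}$. For $\Gamma=q-V\ge0$ we obtain
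\[
\Gamma(Mz)+\Gamma(M'z)=2\Gamma(z)\qquad\text{for every $z$ with positive entries.}
\]
So the cone $Z$ of such vectors with $\Gamma(z)=0$ is mapped into itself by $M$ and by $M'$, and the same is true of its closure.

Suppose $A\pi\ne A\pi'$. Then $M$ is not a multiple of the identity, so $M^{j,j}\ne M^{i,i}$ for some $j\in\cN$ and $i\in\cA$. Exchanging $M$ and $M'$ if necessary, assume $M^{j,j}>M^{i,i}$. The vector $z=\frac h2e_j+(1-\frac h2)e_i$ lies in the closure of $Z$, and the normalised vectors $M^kz$ converge to $e_j$. Thus $e_j$ lies in the closure of $Z$, and upper semicontinuity gives $V(e_j)\ge1$. However, starting from $e_j$, we may stop at the first deterministic time at which $\cA$ has positive probability. This rule has no delay and costs less than one, a contradiction.

Hence $A\pi$ is constant on $H$. If $j$ and $j'$ are in the same class, then $H$ contains two points that differ by a positive multiple of $e_j-e_{j'}$, and so $Ae_j=Ae_{j'}$.
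\end{proof}

Every two-state model is lumpable, which recovers the theorem of \cite{JFM}. The condition $h<q_0$ only excludes stopping before the first measurement.

\begin{remark}\label{rem:FJM}
The proof of ii) remains valid if primitivity is replaced by the assumption that $\cA$ is absorbing and can be reached from every normal state. It also applies when only rules $\tau\ge1$ are allowed, since a level $h\ge1$ would again force $V(e_j)\ge1$. Consider one pre-change state that moves with equal probabilities to two absorbing post-change states, observed in standard Gaussian noise with means $(0,0)$, $(1,0)$ and $(0,1)$. The measurements are rich and the anomalous columns differ, so no constant threshold is optimal for any $c$. Thus Theorem 1 of the arXiv version of \cite{FJM} does not hold in the generality stated there.
\end{remark}

\subsection{An Explicit Threshold}
Although exact optimality is exceptional, the level \eqref{eq:level} comes with a guarantee in every model.

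\begin{theorem}\label{thm:level}
Let $c\in(0,1)$ and $G(h)=c$. The following hold with constants independent of $c$.
\begin{enumerate}[i)]
\item We have $\sup_\pi|W(\pi)-h|\le\omega\le Ch\varepsilon(h)$, and
\[
\tau_{h+\omega}\le\tau^*\le\tau_{h-\omega},\qquad J(\tau_h)\le J^*+\omega .
\]
\item We have $J(\tau_h)\le CJ^*$.
\item If $q(Ae_j)>0$ for every $j$, then $\varepsilon(h)\to0$ and $J(\tau_h)/J^*=1+O(\varepsilon(h))$ as $h\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Start from $\pi$. Every rule $\tau\ge1$ has $R(\tau)\ge g(\pi)$. Equality holds for $\inf\{k\ge1:q_k\le h\}$, which has finite mean by Lemma \ref{lem:identity} applied from time one. Since $\min\{h,q\}+g=h$, identity \eqref{eq:identity} gives $|W(\pi)-h|\le\omega$, and the bounds on $\tau^*$ follow. Subtracting \eqref{eq:identity} for $\tau^*$ from \eqref{eq:identity} for $\tau_h$ gives the cost bound.

ii) We have $J(\tau_h)\le h+\omega\le Ch$, so it suffices to bound $J^*/h$ below. The cost $J^*$ is non-decreasing in $c$, and is positive because $q_{\tau^*}>0$. Hence we need only consider $c\to0$. In this limit $h$ decreases to the essential infimum $h_0$ of $Q$.

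If $h_0>0$, then $(h_0-q)^+$ has zero mean under $\nu$, and Lemma \ref{lem:mix} gives $\sum_k\E(h_0-q_k)^+<\infty$. So $\liminf_kq_k\ge h_0$ almost surely, and every rule has $\PFA(\tau)\ge\E\inf_kq_k>0$.

If $h_0=0$, then $c/h\le F(h)/\mu\to0$, and $\Prob(q_j\le h)\to0$ for each $j$. By \eqref{eq:identity} and \eqref{eq:vbounds}, $\liminf J^*/h\ge1-C\lambda^T$ for every $T$. Hence $\liminf J^*/h\ge1$.

iii) By \eqref{eq:lower}, $q_1\ge e^{-s(y_1)}\min_jq(Ae_j)$ for every initial distribution, so $\varepsilon(h)\to0$. Now use i) and $\liminf J^*/h\ge1$.
\end{proof}

The proof shows that $h\to0$ as $c\to0$ exactly when arbitrarily small false alarm probabilities are achievable. For two states, part i) locates the threshold left unspecified in \cite{JFM}, since it gives $|h_s-(1-h)|\le Ch\varepsilon(h)$.

\section{Performance Bounds and Optimal Delay}\label{sec:perf}
Theorem \ref{thm:level} does not compare delays at equal false alarm probability, and its part iii) excludes anomalies that need several steps to disappear. In this section we remove both limitations for light-tailed measurements. We first find the tail of the stationary posterior. We then deduce that a crossing of the level is very rarely followed closely by another, in the spirit of the anti-clustering conditions of extreme value theory \cite{LLR}. This makes the terms involving $v$ in \eqref{eq:identity} negligible.

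\subsection{Tail of the Stationary Posterior}
Let $\Lambda(y)\in\mathbb{R}^n$ have entries $\log(f^i(y)/f^1(y))$.

\begin{definition}\label{def:light}
The measurements are \emph{light-tailed of order $r>1$} if there is a function $I:\mathbb{R}^n\to[0,\infty]$ with compact sublevel sets, vanishing exactly at $0$, and with $I(tz)=t^rI(z)$ for $t>0$, such that:
\begin{enumerate}[a)]
\item Under each $f^i$, the vector $\Lambda(y)/b$ satisfies the large deviation principle (LDP) with speed $b^r$ and rate $I$. That is, as $b\to\infty$, the quantity $b^{-r}\log\Prob(\Lambda(y)/b\in S)$ has lower limit at least $-\inf_SI$ for open $S$, and upper limit at most $-\inf_SI$ for closed $S$.
\item For each $i\in\cA$ there is $z$ with $I(z)<\infty$ and $z^i>\max_{j\in\cN}z^j$.
\end{enumerate}
\end{definition}

Gaussian noise is the main example; see Section \ref{sec:gauss}. For a class $\mathcal{C}$, let $\cP_\ell(\mathcal{C})$ be the set of paths $(x_1,\dots,x_\ell)$ with all $A^{x_{k+1},x_k}>0$ and $x_\ell\in\mathcal{C}$. For $z_1,\dots,z_\ell\in\mathbb{R}^n$, define
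\begin{align}
\psi_\ell(z_1,\dots,z_\ell)&=\max_{x\in\cP_\ell(\cA)}\sum_{k=1}^\ell z_k^{x_k}-\max_{x\in\cP_\ell(\cN)}\sum_{k=1}^\ell z_k^{x_k},\nonumber\\
\kappa&=\inf\Big\{\sum_{k=1}^\ell I(z_k):\ \ell\ge1,\ \psi_\ell(z_1,\dots,z_\ell)\ge1\Big\}.\label{eq:kappa}
\end{align}
The rate $I$ has a positive infimum on the closed set $\{z:\max_iz^i-\min_iz^i\ge1/m\}$. A union bound therefore gives $\kappa_0>0$ such that, for all large $t$,
\begin{equation}\label{eq:stail}
\sup_\pi\Prob_\pi\big(s(y_1)+\dots+s(y_m)\ge t\big)\le e^{-\kappa_0t^r}.
\end{equation}

\begin{lemma}\label{lem:tail}
For light-tailed measurements, $0<\kappa<\infty$. As $b\to\infty$, both $F(e^{-b})$ and $G(e^{-b})$ equal $\exp\{-(\kappa+o(1))b^r\}$.
\end{lemma}
\begin{proof}
The argument is given in the appendix.
\end{proof}

\subsection{Optimal Delay and Its Attainment}
The optimal delay turns out to be governed by the law of the scalar $Q$, through
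\[
D_0(\alpha)=\max_{\alpha\le h\le1}\frac{h-\alpha}{G(h)}=\mu\max_{\alpha\le h\le1}\frac{h-\alpha}{\E(h-Q)^+}.
\]

\begin{theorem}\label{thm:main}
Let the measurements be light-tailed of order $r$. There is $\gamma\in(0,1)$ for which the following hold.
\begin{enumerate}[i)]
\item For all small $c$, every threshold rule $\tau$ whose level solves $G(h)=c$ satisfies
\begin{equation}\label{eq:mainJ}
h-c^\gamma\le J^*\le J(\tau)\le h+c^\gamma .
\end{equation}
Here $\log(1/h)\sim(\kappa^{-1}\log(1/c))^{1/r}$, so $J(\tau)/J^*\le1+c^{\gamma-o(1)}$.
\item For all small $\alpha$, there is a threshold rule $\tau$ with $\PFA(\tau)=\alpha$ and
\[
D_0(\alpha)-D_0(\alpha)^{1-\gamma}\le D^*(\alpha)\le D(\tau)\le D_0(\alpha)+D_0(\alpha)^{1-\gamma}.
\]
\item As $\alpha\to0$, we have $\log D^*(\alpha)\sim\kappa\,(\log(1/\alpha))^r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $h=e^{-b}$. Lemma \ref{lem:tail} gives $c=G(h)=\exp\{-(\kappa+o(1))b^r\}$, which is the stated relation between $h$ and $c$. Let $p(\pi)=q(A\pi)$ be the predicted probability of the normal class. For a fixed $\delta\in(0,1/4]$, chosen below, set
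\[
\chi(\pi)=\min\big\{1,\ (2-p(\pi)/h^{1-\delta})^+\big\}.
\]
Then $\chi=1$ where $p\le h^{1-\delta}$, $\chi=0$ where $p\ge2h^{1-\delta}$, and $\|\chi\|\le2/h$. All estimates below are for large $b$.

\emph{Step 1: small predictions are much rarer than crossings of the level.}
By Definition \ref{def:light}b) and homogeneity, for each $i\in\cA$ there is $z_i$ with $I(z_i)<\infty$ and $z_i^i-\max_{j\in\cN}z_i^j=4$. Put $K=1+\max_iI(z_i)$. The point $\delta z_i$ lies in the open set $\{z:z^i-\max_{j\in\cN}z^j>3\delta\}$. So, under each measurement density, the event
\[
E_i=\Big\{\max_{j\in\cN}f^j(y_1)<h^{3\delta}f^i(y_1)\Big\}
\]
has probability at least $e^{-K\delta^rb^r}$. If $\chi(\pi)>0$, then $(A\pi)^i\ge1/(2n)$ for some $i\in\cA$. On $E_i$, the filter started at $\pi$ then has
\[
q_1\le2n\,p(\pi)h^{3\delta}\le4nh^{1+2\delta}\le h^{1+\delta}.
\]
Invariance of $\nu$ gives $F(h^{1+\delta})\ge\nu(\chi)e^{-K\delta^rb^r}$. By Lemma \ref{lem:tail},
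\[
\nu(\chi)\le\exp\big\{-\big(\kappa(1+\delta)^r-K\delta^r-o(1)\big)b^r\big\}.
\]
Since $r>1$ and $K$ does not depend on $\delta$, we can fix $\delta$ with $K\delta^r\le\kappa\delta/2$. Then
\begin{equation}\label{eq:chi}
\nu(\chi)/c\le e^{-\kappa\delta b^r/4}.
\end{equation}

We also need a bound at finite times. By \eqref{eq:lower} and the standing assumptions, $p(\X_k)\ge e^{-S}/C$, where $S$ is the sum of $s(y_j)$ over the last $\min\{k,m\}$ measurements. Thus $\chi(\X_k)>0$ forces $S\ge b/2$, and \eqref{eq:stail} gives
\begin{equation}\label{eq:early}
\sup_{k\ge0}\E\chi(\X_k)\le e^{-\kappa_0(b/2)^r}.
\end{equation}

\emph{Step 2: proof of i).}
Let $T=\lceil b^{r+1}\rceil$, and let $\tau$ be either zero or a threshold rule with level $h$. In both cases $\E\tau\le C/c$. Since $q_{k+1}\ge e^{-s(y_{k+1})}p(\X_k)$, the event $q_{k+1}\le h$ requires $\chi(\X_k)=1$ or $s(y_{k+1})\ge\delta b$. The strong Markov property and \eqref{eq:stail} give
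\[
\sum_{j=1}^T\Prob(q_{\tau+j}\le h)\le Te^{-\kappa_0\delta^rb^r}+\E\sum_{k=0}^{\tau+T-1}\chi(\X_k).
\]
The event $\{k<\tau\}$ is known at time $k$. So, by \eqref{eq:early} and Lemma \ref{lem:mix}, the last expectation is
\[
\sum_{k=0}^{T-1}\E\chi(\X_k)+\E\sum_{k=0}^{\tau-1}P^T\chi(\X_k)\le Te^{-\kappa_0(b/2)^r}+\frac Cc\Big(\nu(\chi)+\frac{\lambda^T}{h}\Big).
\]
Now $T=c^{-o(1)}$, while $\lambda^T$ is smaller than every fixed power of $c$. With \eqref{eq:chi}, this shows that $\sum_{j=1}^T\Prob(q_{\tau+j}\le h)$ is at most a fixed positive power of $c$. Therefore \eqref{eq:vbounds} and the strong Markov property give $\gamma\in(0,1)$ such that
\[
\E v(\X_\tau)\le c^\gamma/2,\qquad v(\X_0)\le c^\gamma/2,\qquad \inf v\ge-c^\gamma/2 .
\]
For small $c$ we have $h<q_0$. Identity \eqref{eq:identity} then shows that every rule costs at least $h+\inf v-v(\X_0)\ge h-c^\gamma$, and that a threshold rule with level $h$ costs at most $h+\E v(\X_\tau)-\inf v\le h+c^\gamma$.

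\emph{Step 3: meeting the constraint.}
Fix $h_1>0$ such that \eqref{eq:mainJ} holds for all levels $h\le h_1$, and let $\alpha<\PFA(\tau_{h_1})$. On every sample path $q_{\tau_h}$ is non-decreasing in $h$, and $q_{\tau_h}\le h$. Hence
\[
h=\sup\{h'\le h_1:\PFA(\tau_{h'})\le\alpha\}
\]
lies in $[\alpha,h_1]$. As $h'\uparrow h$, the time $\tau_{h'}$ eventually equals $\tau_h^-=\inf\{k:q_k<h\}$, almost surely. As $h'\downarrow h$, it eventually equals $\tau_h$. Bounded convergence gives $\PFA(\tau_h^-)\le\alpha\le\PFA(\tau_h)$. An initial coin toss between these two rules yields a threshold rule $\tau$ with level $h$ and $\PFA(\tau)=\alpha$.

\emph{Step 4: proof of ii) and iii).}
We have $\alpha/G(2\alpha)\le D_0(\alpha)\le1/G(\alpha)$, so Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:D0}
\log D_0(\alpha)\sim\log(1/G(\alpha))\sim\kappa(\log(1/\alpha))^r .
\end{equation}
Levels above $h_1$ contribute at most $1/G(h_1)$ to the maximum defining $D_0(\alpha)$. For small $\alpha$, that maximum is therefore attained at some $h'\in[\alpha,h_1]$. The lower bound in \eqref{eq:mainJ}, with $c=G(h')$, gives
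\[
D^*(\alpha)\ge\frac{h'-\alpha}{G(h')}-G(h')^{\gamma-1}\ge D_0(\alpha)-G(\alpha)^{\gamma-1}.
\]
For the rule of Step 3, the upper bound in \eqref{eq:mainJ}, with $c=G(h)$, gives
\[
D(\tau)\le\frac{h-\alpha}{G(h)}+G(h)^{\gamma-1}\le D_0(\alpha)+G(\alpha)^{\gamma-1}.
\]
By \eqref{eq:D0}, $G(\alpha)^{\gamma-1}=D_0(\alpha)^{1-\gamma+o(1)}$. Any strict decrease of $\gamma$ now yields ii) and preserves i). Part iii) follows from ii) and \eqref{eq:D0}.
\end{proof}

\begin{remark}\label{rem:gamma}
Suppose also that $A^{i,j}>0$ for every normal $i$ and every $j$. Then $q_1\le e^{-b}$ forces $\psi_1(\Lambda(y_1))\ge b-C$ for every initial distribution. Hence $\varepsilon(h)\le\exp\{-(\kappa-o(1))b^r\}=c^{1-o(1)}$. Lemma \ref{lem:identity} gives $\omega\le c^{1-o(1)}$, and Theorem \ref{thm:main} holds for every $\gamma<1$.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}
We now evaluate $\kappa$ in Gaussian noise, and then show that asymptotic optimality of thresholding can fail without an extra hypothesis.

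\subsection{Gaussian Measurements}\label{sec:gauss}
Let $f^i$ be Gaussian with mean vector $\theta_i$ and identity covariance. Any common non-singular covariance reduces to this case by whitening. Then $\Lambda^i(y)=\langle\theta_i-\theta_1,y\rangle$ up to a constant. So Definition \ref{def:light}a) holds with $r=2$ and
\[
I(z)=\inf\{|w|^2/2:\langle\theta_i-\theta_1,w\rangle=z^i\text{ for all }i\}.
\]
Condition b) says that no anomalous mean lies in the convex hull of the normal means, which we assume. For a path $x$, write $\theta(x)=(\theta_{x_1},\dots,\theta_{x_\ell})$, and let
\[
\Delta=\sup_{\ell\ge1}\ \max_{x\in\cP_\ell(\cA)}\mathrm{dist}\big(\theta(x),\ \mathrm{conv}\{\theta(x'):x'\in\cP_\ell(\cN)\}\big).
\]
The distance here equals $\max_{|w|\le1}\big(\langle\theta(x),w\rangle-\max_{x'}\langle\theta(x'),w\rangle\big)$. Comparison with \eqref{eq:kappa} gives $\kappa=1/(2\Delta^2)$, and so
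\begin{equation}\label{eq:gauss}
\log D^*(\alpha)\sim\frac{\log^2(1/\alpha)}{2\Delta^2},\qquad \log\frac1{J^*}\sim\Delta\sqrt{2\log(1/c)} .
\end{equation}
For two states with all transitions possible, we have $\Delta=|\theta_2-\theta_1|$. Theorem \ref{thm:level} and Remark \ref{rem:gamma} then determine the optimal threshold $h_s$ of \cite{JFM} to within $c^{1-o(1)}$. Thus any fixed positive probability of disappearance changes the delay from order $\log(1/\alpha)$ to a quantity that grows faster than every power of $1/\alpha$.

\subsection{A Model in Which Every Threshold Loses a Fixed Factor}
\begin{proposition}\label{prop:counter}
There is a four-state model, satisfying the standing assumptions, for which $J^*\to0$ as $c\to0$ and $\limsup_{c\to0}\inf_hJ(\tau_h)/J^*>1$.
\end{proposition}

\begin{proof}
Fix a small $\eta>0$, and let $t_j=\eta^{5^j}$ for $j\ge1$. Let $y_k$ equal $t_j$ with probability $t_j$, with the remaining probability divided equally between $1/4$ and $3/4$. Let $\xi_k\in\{0,1\}$ satisfy $\Prob(\xi_k=0\mid y_k)=y_k$, and let the pairs $(y_k,\xi_k)$, $k\ge-1$, be independent. The state is $(\xi_{k-1},\xi_k)$, and only $(0,0)$ is normal. Then $q_k=y_{k-1}y_k$, where from now on the unobserved $y_{-1}$ and $y_0$ are replaced by their mean.

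Take $t=t_j$ and $c=3t^2/(2\mu)$. We use $\approx$ and $\gtrsim$ for relations that hold up to an additive error $O(\eta)+o(1)$ as $j\to\infty$. By \eqref{eq:wald},
\[
J(\tau)/t\approx\tfrac32t\,\E\tau+\PFA(\tau)/t .
\]
Let $\sigma$ be the first time with $y_k\le t$, so that $t\E\sigma\approx1$. Consider the rule that stops at $\sigma+1$ if $y_{\sigma-1}=3/4$, and at $\sigma$ otherwise. It has $\PFA/t\approx\frac12\cdot\frac12+\frac12\cdot\frac14$, and hence $J/t\approx15/8$. We show that $J(\tau_h)/t\gtrsim2$ uniformly in $h$.

If $h\ge t_{j-1}^2$, the event $y_1=y_2=t_{j-1}$ gives $\PFA(\tau_h)\ge t_{j-1}^4=t^{4/5}$, so $J(\tau_h)/t\to\infty$.

If $3t/4\le h<t_{j-1}^2$, then $\tau_h=\sigma$, and $J(\tau_h)/t\approx\frac32+\frac12$.

If $h<3t/4$, then $\tau_h\ge\sigma'$, where $\sigma'$ is the first $k\ge1$ for which the event
\[
H_k=\{y_k\le t,\ (y_{k-1},y_k,y_{k+1})\ne(3/4,t,3/4)\}
\]
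occurs. We have $\Prob(H_1)\le2t$, and $\Prob(H_k)/t\approx3/4$ for $k\ge2$. The event $H_k$ is independent of $\{\sigma'\ge k-2\}$. Therefore
\[
1\le\sum_{k\ge1}\Prob(\sigma'\ge k-2)\Prob(H_k)\le2t+(\E\sigma'+2)\Prob(H_2).
\]
This gives $t\E\tau_h\gtrsim4/3$, and again $J(\tau_h)/t\gtrsim2$. Since $2>15/8$, the claim follows for small $\eta$.
\end{proof}

\section{Application: Vision Based Aircraft Detection}\label{sec:app}
The aircraft model of \cite{JFM} has an anomalous state for each of $N$ pixels, and a single normal state in which the aircraft is not visible. From the normal state, the chain may stay where it is or move to any pixel. Inside the image it moves locally, and it returns to the normal state by crossing the boundary. In \cite{JFM} the pixel states are aggregated and the two-state rule is applied. The aggregated process is in general not a two-state HMM, so the two-state theorem does not establish optimality here.

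Assume that the normal state has positive initial probability and can be reached from every pixel. Assume also that at least two pixels have different transition probabilities. Let $L$ be the largest, over pixels, of the least number of steps needed to reach the normal state. We idealise the images as independent standard Gaussian pixels, with an amplitude $\theta>0$ added at the aircraft's position.

\begin{corollary}
In this model, no rule $\tau_h$ with $h<q_0$ is exactly optimal, for any $c>0$. Nevertheless, all conclusions of Theorem \ref{thm:main} hold, and \eqref{eq:gauss} holds with
\[
L\theta^2\le\Delta^2\le(2L-1)\theta^2 .
\]
\end{corollary}

\begin{proof}
The chain is irreducible and the normal state has a self-transition, so the standing assumptions hold. Also $A\X_0$ has positive entries. The likelihood ratios $\exp(\theta y^i-\theta^2/2)$ have full support in the positive orthant, so the measurements are rich. Theorem \ref{thm:exact} gives the first claim. No anomalous mean is zero, so Section \ref{sec:gauss} applies.

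Any path of length $\ell>L$ can be altered in its last $L$ steps so that it ends in the normal state. This changes its mean sequence by a squared distance of at most $2\theta^2$ per step, and $\theta^2$ at the final step. A path of length $\ell\le L$ is within squared distance $L\theta^2$ of the constant normal path. This proves the upper bound.

For the lower bound, let $x_1,\dots,x_L$ be the pixels on a shortest exit route that needs $L$ steps. Then $x_k$ is $L-k+1$ steps from the normal state. For any $x'\in\cP_L(\cN)$, the state $x'_k$ is at most $L-k$ steps from it, so $x'_k\ne x_k$ for every $k$. The mean sequence of $x$ is thus orthogonal to that of every such $x'$, and its squared norm is $L\theta^2$.
\end{proof}

\section{Conclusion}
We have extended the threshold theorem for intermittent signals from two states to finite primitive chains. With rich measurements, exact optimality survives only in models that reduce to two states. With light-tailed measurements, thresholding is nevertheless optimal up to a polynomially small relative error, and the optimal delay can be read from the stationary law of one posterior probability. These guarantees cover a Gaussian version of the aircraft model. They are asymptotic in the false alarm probability, their constants depend on the model, and we have not determined the best exponent $\gamma$ for sparse transition matrices.

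\appendix
\subsection*{Proof of Lemma \ref{lem:mix}}
We use Birkhoff's theorem \cite{Birkhoff}. A non-negative matrix with no zero row does not increase $d$. A positive matrix whose image has $d$-diameter at most $d_0$ contracts $d$ by the factor $\tanh(d_0/4)$.

Run two copies of the model, from $\pi$ and $\pi'$, and give them the same measurement whenever their states agree. By primitivity, the chains can be coupled to agree from time $\lfloor k/2\rfloor$ onwards, except on an event whose probability is exponentially small in $k$, uniformly in $\pi$ and $\pi'$.

Choose $s_0>0$ such that $s(y)\le s_0$ with probability at least $1/2$ under each $f^i$. Take $\lfloor k/(2m)\rfloor$ disjoint blocks of $m$ consecutive times in $(\lfloor k/2\rfloor,k]$. Call a block good if the first copy has $s(y_j)\le s_0$ throughout it. Given the past, each block is good with probability at least $2^{-m}$.

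Over a good block, the product of the matrices $B(y_j)A$ is positive, and the ratio of any two of its entries is at most $e^{ms_0}/\beta$. Its image has diameter at most $d_0=2\log(e^{ms_0}/\beta)$. Put $\zeta=\tanh(d_0/4)$, and let $N_k$ be the number of good blocks. On the coupling event, the two filters at time $k$ satisfy $\varrho\le C\zeta^{N_k}$. Since
\[
\E\zeta^{N_k}\le\big(1-2^{-m}(1-\zeta)\big)^{\lfloor k/(2m)\rfloor},
\]
there is $\lambda<1$ with
\begin{equation}\label{eq:osc}
|P^k\phi(\pi)-P^k\phi(\pi')|\le C\|\phi\|\lambda^k .
\end{equation}
Now $P^{k+j}\phi(\pi)$ is an average of values of $P^k\phi$, and $|\pi-\pi'|_1\le2\varrho$. So the laws of $\X_k$ form a Cauchy sequence in the Wasserstein metric of the simplex. Their limit $\nu$ is invariant, because $P$ preserves continuous functions by dominated convergence. Integrating \eqref{eq:osc} over $\pi'$ with respect to $\nu$ proves the lemma. \hfill\IEEEQEDopen

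\subsection*{Proof of Lemma \ref{lem:tail}}
Definition \ref{def:light}b), with $\ell=1$, gives $\kappa<\infty$. We record two facts.

First, the posterior odds at time $k+\ell$ are a ratio of two sums, over $\cP_\ell(\cA)$ and over $\cP_\ell(\cN)$, of the terms
\[
(A\X_k)^{x_1}\prod_{j=1}^{\ell-1}A^{x_{j+1},x_j}\ \exp\Big(\sum_{j=1}^\ell\Lambda^{x_j}(y_{k+j})\Big).
\]
Each sum has between $1$ and $n^\ell$ terms, and $A$ has no zero row. Hence, whenever $\min_i\X_k^i\ge e^{-t}$,
\begin{equation}\label{eq:maxplus}
\Big|\log\frac{1-q_{k+\ell}}{q_{k+\ell}}-\psi_\ell\big(\Lambda(y_{k+1}),\dots,\Lambda(y_{k+\ell})\big)\Big|\le t+C_\ell ,
\end{equation}
where $C_\ell$ depends only on $A$ and $\ell$.

Second, given the hidden path, the vectors $\Lambda(y_{k+1})/b,\dots,\Lambda(y_{k+\ell})/b$ are independent. They therefore satisfy the joint LDP with rate $\sum_jI(z_j)$ \cite{DZ}. There are finitely many paths, so the LDP bounds hold conditionally on $\X_k$, uniformly in its value. Note also that $\psi_\ell$ is continuous and positively homogeneous of degree one.

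We now run the filter in stationarity, so that every $q_k$ has the law of $Q$. Fix $\delta\in(0,1/2)$.

For the lower bound, choose $\ell$ and $z=(z_1,\dots,z_\ell)$ with $\psi_\ell(z)\ge1$ and $\sum_jI(z_j)\le\kappa+\delta$. Choose $t$ with $\nu(\min_i\pi^i\ge e^{-t})\ge1/2$, which is possible by \eqref{eq:lower}. The open set $\{\psi_\ell>1+\delta\}$ contains $(1+2\delta)z$. By \eqref{eq:maxplus} with $k=0$,
\[
F(e^{-b})\ge\tfrac12\exp\big\{-\big((1+2\delta)^r(\kappa+\delta)+o(1)\big)b^r\big\}.
\]
Letting $\delta\to0$ gives $\liminf b^{-r}\log F(e^{-b})\ge-\kappa$. On the other hand, \eqref{eq:lower} and \eqref{eq:stail} give $F(e^{-b})\le e^{-\kappa_0(b/2)^r}$ for large $b$. Hence $\kappa>0$.

For the upper bound, fix an integer $u\ge\kappa/(\kappa_0\delta^r)$, and divide the first $um$ times into $u$ blocks of length $m$. By \eqref{eq:stail} and the Markov property, the probability that the sum of $s(y_k)$ is at least $\delta b$ on every block is at most $e^{-\kappa b^r}$.

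If instead this sum is below $\delta b$ on block $j$, then $\min_i\X_{jm}^i\ge\beta e^{-\delta b}$. Put $\ell=(u+1-j)m$. By \eqref{eq:maxplus}, for large $b$ the event $q_{(u+1)m}\le e^{-b}$ then forces
\[
\psi_\ell\big(\Lambda(y_{jm+1}),\dots,\Lambda(y_{(u+1)m})\big)\ge(1-2\delta)b .
\]
The LDP upper bound and a union bound over $j$ give
\[
F(e^{-b})\le e^{-\kappa b^r}+u\exp\big\{-\big(\kappa(1-2\delta)^r-o(1)\big)b^r\big\}.
\]
Letting $\delta\to0$ proves the claim for $F$. The claim for $G$ follows from $\frac h2F(h/2)\le\mu G(h)\le hF(h)$ and $r>1$. \hfill\IEEEQEDopen

\begin{thebibliography}{99}
\bibitem{Shiryaev} A.~N. Shiryaev, ``On optimum methods in quickest detection problems,'' \emph{Theory Probab. Appl.}, vol.~8, no.~1, pp. 22--46, 1963.
\bibitem{TV} A.~G. Tartakovsky and V.~V. Veeravalli, ``General asymptotic Bayesian theory of quickest change detection,'' \emph{Theory Probab. Appl.}, vol.~49, no.~3, pp. 458--497, 2005.
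\bibitem{FT} C.-D. Fuh and A.~G. Tartakovsky, ``Asymptotic Bayesian theory of quickest change detection for hidden Markov models,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp. 511--529, 2019.
\bibitem{DG} S.~Dayanik and C.~Goulding, ``Sequential detection and identification of a change in the distribution of a Markov-modulated random sequence,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp. 3323--3345, 2009.
\bibitem{Krishnamurthy} V.~Krishnamurthy, \emph{Partially Observed Markov Decision Processes}. Cambridge University Press, 2016.
\bibitem{FJM} J.~J. Ford, J.~James, and T.~L. Molloy, ``Exactly optimal Bayesian quickest change detection for hidden Markov models,'' arXiv:2009.00150.
\bibitem{PKV} K.~Premkumar, A.~Kumar, and V.~V. Veeravalli, ``Bayesian quickest transient change detection,'' in \emph{Proc. 5th Int. Workshop on Applied Probability}, 2010.
\bibitem{SST} G.~Sokolov, V.~S. Spivak, and A.~G. Tartakovsky, ``Detecting an intermittent change of unknown duration,'' \emph{Sequential Analysis}, vol.~42, 2023.
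\bibitem{HT} J.~Heydari and A.~Tajer, ``Quickest search for a change point,'' arXiv:1804.09657.
\bibitem{JFM} J.~James, J.~J. Ford, and T.~L. Molloy, ``Quickest detection of intermittent signals with application to vision based aircraft detection,'' arXiv:1804.09846, 2018.
\bibitem{JFM2} J.~James, J.~J. Ford, and T.~L. Molloy, ``A novel technique for rejecting non-aircraft artefacts in above horizon vision-based aircraft detection,'' arXiv:1903.03270.
\bibitem{AZ} R.~Atar and O.~Zeitouni, ``Lyapunov exponents for finite state nonlinear filtering,'' \emph{SIAM J. Control Optim.}, vol.~35, pp. 36--55, 1997.
\bibitem{LM} F.~Le~Gland and L.~Mevel, ``Exponential forgetting and geometric ergodicity in hidden Markov models,'' \emph{Math. Control Signals Systems}, vol.~13, pp. 63--93, 2000.
\bibitem{MM} J.~MacQueen and R.~G. Miller, ``Optimal persistence policies,'' \emph{Operations Research}, vol.~8, pp. 362--380, 1960.
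\bibitem{CR} Y.~S. Chow and H.~Robbins, ``A martingale system theorem and applications,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp. 93--104.
\bibitem{PS} J.~Palczewski and {\L}.~Stettner, ``Infinite horizon stopping problems with (nearly) total reward criteria,'' \emph{Stochastic Process. Appl.}, vol.~124, no.~12, pp. 3887--3920, 2014.
\bibitem{ShiryaevBook} A.~N. Shiryaev, \emph{Optimal Stopping Rules}. Springer, 1978.
\bibitem{LLR} M.~R. Leadbetter, G.~Lindgren, and H.~Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem{Birkhoff} G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol.~85, pp. 219--227, 1957.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\end{thebibliography}

\end{document}
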